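# Inapproximability of Sequential Journey Plans in Noisy Timetables without Overtaking

Claude

*Autonomous unpublished manuscript*

## Abstract

A sequential journey plan fixes its routes in advance, whereas a contingent plan chooses them along the way. In the standard network model with independent delays, optimal contingent plans can be computed in polynomial time. Algorithms for sequential plans rely on the first-in-first-out (FIFO) property, under which starting later never helps, but they have no polynomial guarantee.

We prove that FIFO does not make sequential planning tractable, even approximately. Let $L$, the number of legs allowed, be part of the input. For every fixed $\gamma\in(0,1)$, it is NP-hard to tell whether the best sequential plan meets a deadline with probability at least $1-2^{-L^{1-\gamma}}$ or at most $2^{-L^{1-\gamma}}$. This holds for independent noise of any bounded, atomless distribution, even if every route has a constant running time and one of just two headways. For FIFO networks of size $n$, we give an algorithm with additive error $\varepsilon$ and running time $n^{O(\sqrt{L/\varepsilon})}$. Under the Exponential Time Hypothesis, the square root cannot be replaced by a smaller power.

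## 1. Introduction

Most journey planners return a list of routes, and a traveller who misses a connection waits for the next vehicle on the same route. Botea et al. (2019) argued for replacing such sequential plans with contingent plans, and demonstrated the gains in three cities. They treat contingency as the expensive option, and their hybrid planner avoids it whenever a deterministic search yields a provably optimal sequential plan. They also ask what makes journey planning hard, and identify travel time distributions that change with time as one cause.

Their comparison leaves a third option open. A planner could keep the sequential format, but choose the routes with the uncertainty in mind. This problem goes back to Hall (1986). There is reason to hope that it is tractable when vehicles on a route do not overtake each other. In deterministic networks, that FIFO property is what makes Dijkstra's algorithm correct. In stochastic networks, it justifies pruning by dominance (Wellman et al., 1995).

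Our main result, Theorem 2, rules this option out unless P = NP. No polynomial algorithm can distinguish a timetable where some sequential plan is almost certain to be on time from one where all are almost certain to be late. The only uncertainty is independent bounded noise on arrivals and departures, as in the experiments of Botea et al. The result holds in each of two families:

- The stops lie on a line, at most two routes join consecutive stops, and all running times are equal.
- Every route is perfectly regular, and only two headways occur in the whole network.

In the same timetables, a contingent plan that is almost certain to be on time is easy to compute. The hardness therefore comes from requiring the plan to be sequential. It extends to the expected travel time, and to estimating how many branches a good contingent plan needs.

The hard instances have many legs. This is unavoidable, since enumeration takes $n^{O(L)}$ time. We show that FIFO reduces the exponent to $O(\sqrt{L/\varepsilon})$ if an additive error $\varepsilon$ is allowed (Theorem 1). Under the Exponential Time Hypothesis (ETH), the power $1/2$ is optimal (Theorem 4).

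Section 2 gives an example, and Section 3 discusses earlier work. The model is defined in Section 4, and the algorithms follow in Section 5. Section 6 shows how a timetable can test a formula. Section 7 contains the hardness results, and Section 8 concludes.

## 2. What a Wrong Route Costs

Suppose that a tight connection brings a traveller to stop C at 10:00 or at 10:30, with equal probability. Route 1 leaves C at 10:05 and 10:55, and route 2 leaves at 10:25 and 10:35. Both reach stop D in ten minutes. From D, a ten-minute ride to the destination leaves at 20 and 50 minutes past each hour.

| Plan | At C at 10:00 | At C at 10:30 |
|---|---|---|
| Sequential, route 1 | 10:30 | 11:30 |
| Sequential, route 2 | 11:00 | 11:00 |
| Contingent | 10:30 | 11:00 |

*Table 1: Arrival times at the destination.*

Each possible time at C imposes its own requirement on the choice of route, and a sequential plan faces all the requirements at once. This suggests encoding one clause of a formula in each possible time.

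The table also shows the obstacle. On route 2, the early traveller drops back level with the late one, but FIFO prevents any further loss. With many clauses, a violation costs only one position in a long queue, and afterwards leaves no trace. We will add up many such small losses. The noise must be strong enough to keep the planner ignorant of which clause is being tested, and weak enough for the total loss to decide whether the deadline is met.

## 3. Related Work

### 3.1 Route Planning

Deterministic FIFO networks admit polynomial algorithms (Kaufman & Smith, 1993). With independent random delays, contingent plans can be found by dynamic programming (Hall, 1986; Fan, Kalaba, & Moore, 2005; Dibbelt, Pajor, Strasser, & Wagner, 2018).

Exact methods for sequential plans maintain sets of undominated paths (Wellman et al., 1995; Miller-Hooks & Mahmassani, 2000; Nie & Wu, 2009), or use the contingent optimum to guide a search (Parmentier & Meunier, 2014; Niknami & Samaranayake, 2016). They have no polynomial bound. For distributions that do not depend on time, additive approximation schemes exist if the deadline is slightly relaxed (Li & Deshpande, 2011; Li & Yuan, 2013).

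NP-hardness is known for time-dependent networks without FIFO (see Pretolani, 2000), and for certain penalty functions (Nikolova, Brand, & Karger, 2006). Botea et al. (2019) prove that evaluating the worst case of a given path is NP-hard. Their instances use large numbers and violate FIFO.

The closest result is due to Füchsle, Molter, Niedermeier, and Renken (2022a, 2022b). Against an adversary with a limited number of delays, they show that finding a robust fixed route is NP-hard, whereas the adaptive problem is polynomial. Their reduction concerns the worst case, and does not separate high on-time probabilities from low ones. We know of no earlier result that excludes a polynomial additive approximation scheme for stochastic FIFO networks.

### 3.2 Planning without Observations

Testing a plan against a hidden random clause is an idea of Papadimitriou and Tsitsiklis (1987). Repeating the test gives inapproximability for unobservable Markov decision processes (Lusena, Goldsmith, & Mundhenk, 2001). That argument sends a failed test to an absorbing state, which FIFO forbids. Hardness for deterministic order-preserving automata was studied by Ryzhikov and Shemyakov (2018).

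The new ingredients here are an amplification that respects FIFO, and its realization by regular bus routes. The one-sided rounding of distributions in Section 5 is a known tool (e.g., Cohen, Shimony, & Weiss, 2015).

## 4. Networks, Timetables and Plans

**Definition 1.** A *FIFO network* is a directed multigraph with an origin $o$, a destination $d$ without outgoing arcs, time slots $0,\dots,T-1$, a deadline slot $D$, and a leg quota $L$. Each arc $e$ has a rational stochastic matrix $K_e$. A traveller entering $e$ in slot $s$ leaves it in a slot drawn from $K_e(s,\cdot)$, with fresh randomness. For every $s'$, the probability of leaving by slot $s'$ is nonincreasing in $s$.

The size $n$ of a network counts the matrices explicitly and $L$ in unary. The traveller starts at $o$ in slot 0.

A *sequential plan* is a walk from $o$ to $d$ with at most $L$ arcs. A *contingent plan* chooses each of at most $L$ arcs after seeing the slots so far. The *reliability* of a plan is its probability of reaching $d$ by slot $D$. We write SEQ and CON for the optimal reliabilities of the two kinds of plans.

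By FIFO, each $K_e$ maps nondecreasing functions of the slot to nondecreasing functions. The reliability of a sequential plan is computed by multiplying matrices. The following fact is standard.

**Proposition 1.** *An optimal contingent plan can be computed in polynomial time.*

*Proof.* Let $U_\ell(v,s)$ be the least failure probability from node $v$ and slot $s$ with $\ell$ legs left. At $d$, it is 0 for $s\le D$ and 1 otherwise. Elsewhere it is 1 if no leg can be taken, and otherwise

$$U_\ell(v,s)=\min_{e=(v,v')}\sum_{s'}K_e(s,s')\,U_{\ell-1}(v',s').$$

The plan is the table of minimizing arcs. □

**Definition 2.** A *timetable* consists of stops and routes. A route leads from one stop to another. It has a positive integer running time $\rho$ and a nonempty periodic set $G\subseteq\mathbb Z$ of scheduled departures. It is *regular* if $G$ is an arithmetic progression, whose difference is then its *headway*.

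Every scheduled departure and arrival is perturbed independently by noise from one fixed bounded, atomless distribution. We choose the time unit so that the noise lies in $(-1/2,1/2)$. Thus trips on a route never overtake each other. The traveller starts at time 0, when no departure from the origin is scheduled, and always boards the first available trip of the chosen route.

Events scheduled for different times occur in their scheduled order. An arrival and a departure scheduled for the same time occur in either order with probability $1/2$. We call this a *tie*. Let $t^+=\min\{g\in G:g>t\}$. A leg changes the traveller's scheduled time according to

$$t\longmapsto\begin{cases}t^++\rho&\text{if }t\notin G,\\ t+\rho\ \text{ or }\ t^++\rho,\text{ with probability }1/2\text{ each}&\text{if }t\in G.\end{cases}\tag{1}$$

This rule is FIFO. We identify a timetable with the network given by (1), cut off at a horizon $T$ above all reachable times. Travel times refer to scheduled arrivals, and the slot deadline $D$ corresponds to the actual deadline $D+1/2$.

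The timetables in our reductions are acyclic. Different ties therefore involve different noise variables, and (1) describes the noisy system exactly. No tie occurs at a stop where there is a choice of route.

## 5. Computing Sequential Plans

### 5.1 An Approximation Scheme

Let $\mu$ be a distribution on a finite ordered set, with distribution function $\Phi$. For a positive integer $w$, its *$w$-rounding* $\hat\mu$ has distribution function $\lfloor w\Phi\rfloor/w$. It consists of $w$ masses of size $1/w$, all placed in the support of $\mu$.

**Lemma 1.** *If $g$ is nondecreasing and its values lie in an interval of length $\Gamma$, then $0\le E_{\hat\mu}\,g-E_\mu\, g\le\Gamma/w$.*

*Proof.* Summation by parts writes the difference as $\sum_s(\Phi(s)-\hat\Phi(s))(g(s+1)-g(s))$. The first factor lies in $[0,1/w]$. □

Rounding after every leg would require $L/\varepsilon$ masses. We round less often, and enumerate the walks in between.

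**Theorem 1.** *In a FIFO network, for any $\varepsilon\in(0,1)$, a sequential plan of reliability at least $\mathrm{SEQ}-\varepsilon$ can be found in time $n^{O(\sqrt{L/\varepsilon})}$.*

*Proof.* Let $w=\lceil\sqrt{L/\varepsilon}\rceil$. Define the *estimate* of a plan by propagating the slot distribution along it, rounding after every $w$ legs, and reading off the final on-time probability.

The failure probability of a fixed continuation is nondecreasing in the slot. By Lemma 1, each rounding lowers the computed reliability by an amount in $[0,1/w]$. There are at most $L/w$ roundings, so the estimate falls short of the reliability by an amount in $[0,\varepsilon]$. It suffices to maximize the estimate.

After a rounding, the rest of the computation depends only on the node, the number of legs used, and the rounded distribution. There are at most $T^w$ rounded distributions. Search the reachable triples, keeping one prefix for each. From each triple, try all walks of $w$ arcs and all shorter walks that end at $d$, subject to the quota. There are $n^{O(w)}$ triples, and $n^{O(w)}$ walks from each. □

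### 5.2 Two Tractable Cases

The first case covers journeys that can be made extremely reliable.

**Proposition 2.** *Given a FIFO network and a rational $\alpha\in(0,1)$ with $\mathrm{CON}\ge1-\alpha^L$, a sequential plan of reliability at least $1-L\alpha$ can be found in polynomial time.*

*Proof.* Starting from $(o,0)$, we build pairs $(v_j,s_j)$ such that $U_{L-j}(v_j,s_j)$ is at most $\alpha^{L-j}$ and less than 1.

If $v_j\ne d$, then $j<L$. Take the optimal arc at $(v_j,s_j)$, and let $v_{j+1}$ be its head. By Markov's inequality, with probability at least $1-\alpha$ the next slot $s$ satisfies $U_{L-j-1}(v_{j+1},s)<\alpha^{L-j-1}$. Let $s_{j+1}$ be the last slot with this property.

The construction ends at $d$ in a slot no later than $D$. By FIFO, a traveller who is at $v_j$ by slot $s_j$ reaches $v_{j+1}$ by slot $s_{j+1}$ with probability at least $1-\alpha$. The reliability is therefore at least $(1-\alpha)^L\ge1-L\alpha$. □

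The second case covers timetables with few trips per period.

**Proposition 3.** *Suppose that all routes repeat with a common period $\Pi$, and each has at most $p$ trips per period. A sequential plan whose expected travel time is within $\varepsilon\Pi$ of the sequential optimum can be found in time $(L/\varepsilon+2)^{O(p)}$ times a polynomial. For $p=1$, the plan is optimal.*

*Proof.* Describe a prefix by its last route, its length, and the distribution of the time modulo $\Pi$. This distribution is supported on the at most $p$ arrival residues of the route. To add a leg, apply (1) to the residue, obtaining a time $t'$. Charge $\Pi\,E\lfloor t'/\Pi\rfloor$, and take the $w$-rounding of the law of $t'\bmod\Pi$, with $w=\lceil L/\varepsilon\rceil$. At the destination, also charge the expected residue.

There are at most $(w+1)^{p-1}$ descriptions for each route and length, and a shortest path computation minimizes the total charge.

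For a fixed continuation, the expected arrival time $g(t)$ is nondecreasing and satisfies $g(t+\Pi)=g(t)+\Pi$. By Lemma 1, each rounding adds between 0 and $\Pi/w$ to the total. For $p=1$, rounding changes nothing. □

## 6. Testing a Formula with a Timetable

### 6.1 Programs

A *program* with period $P\ge2$ is a sequence of instructions acting on an integer *position* $y$, initially 0.

- $\mathrm{Skip}(O)$, for $O\subsetneq\mathbb Z_P$, moves to the least $y'\ge y$ with $y'\bmod P\notin O$.
- $\mathrm{Choose}(O_1,\dots,O_q)$ executes one $\mathrm{Skip}(O_a)$, selected by the plan.
- $\mathrm{Toss}(g)$ moves up to the next multiple of $g$ if $g\nmid y$. If $g\mid y$, it adds 0 or $g$ with probability $1/2$ each.
- $\mathrm{Shift}(c)$ subtracts $c$ from $y$.

The first instruction is a Skip or a Choose. An acyclic timetable *realizes* the program if its route choices correspond to the Choose instructions, and the scheduled time after each instruction is $b+Hy$. Here $H>0$ is fixed, and the *base* $b$ depends only on the place in the program. Initially $b=0$. A Shift needs no leg, since it just adds $Hc$ to the base.

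A *corridor* is a timetable whose stops lie on a line, with every route leading from a stop to the next one in running time 1.

**Lemma 2.** *Every program is realized by a corridor with one leg per instruction other than Shift.*

*Proof.* Take $H=2$. For $\mathrm{Skip}(O)$, schedule departures at $b+2i+1$ for all $i$ with $i\bmod P\notin O$. There are no ties, and the new base is $b+2$. For a Choose, provide one such route per option.

For $\mathrm{Toss}(g)$, schedule departures at $b+2gi$, $i\in\mathbb Z$. A tie occurs exactly when $g\mid y$, and the new base is $b+1$. □

These routes are irregular, because some trips are omitted. An omitted trip can be imitated by changing to a slightly longer headway and back.

**Lemma 3.** *Suppose that every $\mathrm{Toss}(g)$ in a program has $g\mid P$ and is executed only at multiples of $g$. Then the program is realized by regular routes with headways $2P-2$ and $2P$, using at most $2P+1$ legs per instruction.*

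*Proof.* Put $h=P-1$ and $H=2h$. We first realize $\mathrm{Skip}(\{z\})$ by two consecutive routes with running time 1. Write the position as $y=z+u$.

The first route departs at the times $b+2h(z+1)+2Pj+1$, $j\in\mathbb Z$. By parity there is no tie, and the traveller takes trip

$$j=\left\lceil \frac{h(u-1)}{P}\right\rceil=u-1-\left\lfloor\frac{u-1}{P}\right\rfloor .$$

It arrives at $b_1+2Pj$, where $b_1=b+2h(z+1)+2$. The second route departs at the times $b_1+2hi-1$, $i\in\mathbb Z$. Again there is no tie, and the traveller takes trip

$$i=\left\lceil\frac{Pj+1}{h}\right\rceil=j+\left\lceil\frac{j+1}{h}\right\rceil .$$

For $u=0$ we get $j=0$ and $i=1$. For $1\le u\le P-1$ we get $j=u-1$ and $i=u$. Adding $P$ to $u$ adds $h$ to $j$ and $P$ to $i$. Hence $i=u+1$ if $P\mid u$, and $i=u$ otherwise. The arrival time is $b_1+2hi=(b+2P)+2h(z+i)$, as required.

For a general $O$, split it into maximal runs of cyclically consecutive residues, and skip the residues of each run from first to last. A position inside a run is carried to the first position after it, and is not moved again. This takes $2|O|$ legs.

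For a Choose, build a separate chain for each option. End each chain with a route to a common stop, departing at $b+2hi+1$, $i\in\mathbb Z$, where $b$ is the current base of that chain. Select the running times of these routes so that all chains deliver the same base. Values of order $P^2$ suffice.

For $\mathrm{Toss}(g)$, use a route departing at $b+2hi$, $i\in\mathbb Z$. There is always a tie, so the position grows by 0 or 1. Then skip all residues not divisible by $g$. □

In both lemmas, a leg advances the time by at most its running time plus its largest departure gap. The horizon is therefore polynomial for all the programs below.

### 6.2 Rounds

Consider $k$ variables with finite domains, and constraints numbered $0,\dots,m-1$. Let $B\ge2$ and $P=mB$. We write a position as $y=Bx+c$, with *block* $x$ and *offset* $0\le c<B$. Block $x$ will test constraint $x\bmod m$.

**Definition 3.** The constraints are *testable* with block length $B$ if there are sets $O_{j,i,a}\subseteq\{0,\dots,B-2\}$ with the following property. For any constraint $j$ and assignment $(a_1,\dots,a_k)$, start at offset 0 and skip $O_{j,1,a_1},\dots,O_{j,k,a_k}$ in turn. The final offset is $B-1$ exactly when the assignment violates constraint $j$.

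**Observation 1.** *Clauses on three distinct Boolean variables are testable with $B=4$.*

*Proof.* Let clause $j$ have variables $i_0<i_1<i_2$. Put $O_{j,i_c,a}=\{c\}$ if value $a$ falsifies the literal of $i_c$, and let all other sets be empty. The offset climbs from 0 to 3 exactly when all three literals are false. □

Given testable constraints and an integer $N$, a *round* consists of three parts.

1. For $i=1,\dots,k$, a Choose with one option per value $a$ of variable $i$. That option skips $\bigcup_j(Bj+O_{j,i,a})$.
2. A Skip of all residues whose offset is not $B-2$, followed by $\mathrm{Shift}(B-2)$.
3. $N$ copies of $\mathrm{Toss}(B)$.

Suppose that a round starts at offset 0. Part 1 selects an assignment and never leaves the current block. Part 2 sends offsets up to $B-2$ to the start of that block, and offset $B-1$ to the start of the next one. Part 3 adds whole blocks. Thus the round ends at offset 0, and the block after round $r$ is

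$$x_r=x_{r-1}+V_r+Z_r.\tag{2}$$

Here $V_r$ is 1 if the assignment of round $r$ violates constraint $x_{r-1}\bmod m$, and 0 otherwise. The variable $Z_r$ is independent of the past and has law $\mathrm{Bin}(N)$, the number of heads in $N$ fair tosses.

A sequential plan fixes an assignment for each round in advance. It may use different assignments in different rounds.

### 6.3 Accumulating the Delays

The delays $V_r$ depend on the plan, so a plan might use them to steer the traveller towards constraints that it satisfies. The next lemma limits such steering. We write $d_{TV}$ for the total variation distance between laws.

**Lemma 4.** *For every sequential plan, every fixed $x_0$ and every $r\ge1$,*

$$d_{TV}\big(x_r,\ x_0+\mathrm{Bin}(rN)\big)\le2\sqrt{r/N}.\tag{3}$$

*Consequently, $x_r\bmod m$ is within distance $2\sqrt{r/N}+m/\sqrt{rN}$ of uniform.*

*Proof.* The law $\mathrm{Bin}(M)$ is unimodal. Its distance from its own shift by 1 therefore equals its largest point mass, which is at most $1/\sqrt M$.

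For $0\le i\le r$, let $Y_i=x_i+Z_{i+1}+\dots+Z_r$. Then $Y_r=x_r$, and $Y_0$ has the law of $x_0+\mathrm{Bin}(rN)$. By (2),

$$Y_{i-1}=x_{i-1}+(Z_i+\dots+Z_r),\qquad Y_i=x_{i-1}+V_i+(Z_i+\dots+Z_r).$$

Given $x_{i-1}$, the value $V_i\in\{0,1\}$ is fixed, and the sum in parentheses has law $\mathrm{Bin}((r-i+1)N)$. Hence $d_{TV}(Y_{i-1},Y_i)\le1/\sqrt{(r-i+1)N}$. Summing over $i$ gives (3).

Adding an independent uniform element of $\{0,\dots,m-1\}$ to $Y_0$ makes it uniform modulo $m$, and changes its law by at most $m/\sqrt{rN}$. This gives the second claim. □

The bound in (3) grows like $\sqrt r$, although the plan acts in each of the $r$ rounds. Because of this, $O(m)$ tosses per round suffice when a constant fraction of the constraints must be violated. That saving yields the tight exponent in Theorem 4.

For a program of $R$ rounds, let $F=\sum_rV_r$ and $Z=\sum_rZ_r$.

**Lemma 5.** *Let $1/\delta$ and $S$ be positive integers, and put*

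$$N=64m/\delta^2,\qquad R=2mS,\qquad \eta=2\exp(-\delta^4S/4096).$$

*Run $R$ rounds from $x_0=0$. Set the deadline so that the traveller is on time exactly when $x_R\le mSN+\delta mS/8$.*

*(i) A plan that always has $F=0$ is an optimal contingent plan, and its reliability is at least $1-\eta$.*

*(ii) If every assignment violates at least $\delta m$ constraints, then every sequential plan has $E[F]\ge\delta mS/2$ and reliability at most $\eta$.*

*Proof.* We have $x_R=F+Z$ with $F\ge0$. Under every plan, $Z$ has law $\mathrm{Bin}(2mSN)$, with mean $mSN$. By Hoeffding's inequality, a deviation of $Z$ by $\delta mS/8$ or more in a given direction has probability at most

$$\exp\left(-\frac{2(\delta mS/8)^2}{2mSN}\right)=\frac\eta2.\tag{4}$$

This proves (i).

For (ii), divide the rounds into $S$ phases of $2m$ rounds, and condition on the history before a phase. Let $m\le r<2m$. By Lemma 4, the block after $r$ rounds of the phase is uniform modulo $m$ up to distance

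$$2\sqrt{2m/N}+\sqrt{m/N}\le4\sqrt{m/N}=\delta/2 .$$

The assignment of the next round is fixed, and violates at least a $\delta$ fraction of the constraints. That round therefore causes a delay with probability at least $\delta/2$.

Thus each phase contributes between 0 and $2m$ to $F$, with conditional expectation at least $\delta m/2$. This gives the bound on $E[F]$. By the Azuma–Hoeffding inequality,

$$\Pr(F\le\delta mS/4)\le\exp\left(-\frac{2(\delta mS/4)^2}{S(2m)^2}\right)=e^{-\delta^2S/32}\le\frac\eta2 .$$

A traveller who is on time has $F\le\delta mS/4$ or $Z<mSN-\delta mS/8$. Together with (4), this proves (ii). □

## 7. Hardness of Sequential Planning

In every instance below, $L$ is the largest number of legs on a walk from the origin to the destination, so the quota excludes no plan. We assume that formulas have three distinct variables per clause and no unused variables. Hence $k\le3m$.

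### 7.1 Meeting a Deadline

**Theorem 2.** *Fix $\gamma\in(0,1)$ and any bounded, atomless noise distribution. It is NP-hard to distinguish timetables with*

$$\mathrm{SEQ}=\mathrm{CON}\ge1-2^{-L^{1-\gamma}}$$

*from timetables with*

$$\mathrm{SEQ}\le2^{-L^{1-\gamma}}\quad\text{and}\quad\mathrm{CON}\ge1-2^{-L^{1-\gamma}}.$$

*This holds with polynomially bounded times, in each of the following families:*

*(a) corridors with at most two routes between consecutive stops, in which consecutive departures on a route are 2, 4 or 8 units apart;*

*(b) acyclic timetables in which all routes are regular and only two headways occur.*

*Proof.* Take a 3-SAT formula with $m$ clauses. By repeating clauses, we may assume that $m$ exceeds any given constant. Apply Observation 1 and Lemma 5 with $\delta=1/m$ and $S=m^c$, where $c=\lceil9/\gamma\rceil$.

For (a), realize the program by Lemma 2. An option in part 1 of a round never omits two consecutive positions, so its departure gaps are 2 or 4. The routes of parts 2 and 3 have headway 8. For (b), use Lemma 3, which applies because every Toss has $g=4$ and is executed at offset 0.

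In both cases $L=O(m^{c+5})$, and the construction takes polynomial time. We have $\eta=2\exp(-m^{c-4}/4096)$ and $c-4>(c+5)(1-\gamma)$. Hence $\eta\le2^{-L^{1-\gamma}}$ for large $m$.

A contingent plan knows the block at the start of each round, and can choose an assignment satisfying that block's clause. It always has $F=0$, so $\mathrm{CON}\ge1-\eta$.

If the formula is satisfiable, the sequential plan that repeats a satisfying assignment also has $F=0$, so $\mathrm{SEQ}=\mathrm{CON}$. Otherwise every assignment violates at least $1=\delta m$ clauses, and $\mathrm{SEQ}\le\eta$ by Lemma 5(ii). □

With noise of $\pm2$ minutes, family (a) consists of buses that leave 8, 16 or 32 minutes apart. In family (b), the two headways grow with the formula.

The probabilities in Theorem 2 are close to the most extreme possible. By Proposition 2, a sequential plan of reliability at least $1/2$ is easy to find once $1-\mathrm{CON}\le(2L)^{-L}$.

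Theorem 2 also shows that it is NP-hard to decide whether some sequential plan is an optimal contingent plan. The hybrid planner of Botea et al. (2019) uses a sufficient condition for this property. Unless P = NP, no efficiently testable condition is both necessary and sufficient. Allowing a moderate number of branches does not help either.

**Corollary 1.** *In both families, it is NP-hard to distinguish timetables where one sequence of routes attains CON from timetables where every contingent plan of reliability at least $1/2$ uses at least $2^{L^{1-\gamma}-1}$ different sequences of routes.*

*Proof.* Fix a sequence of routes. The probability that a contingent plan follows it with given slots is at most the product of the corresponding matrix entries. Summing over the slots, the probability of following it and being on time is at most SEQ. A plan with $J$ possible sequences therefore has reliability at most $J\cdot\mathrm{SEQ}$. Now apply Theorem 2. □

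### 7.2 Expected Travel Time

If all routes are regular with one common headway, Proposition 3 minimizes the expected travel time exactly. A second headway makes the problem hard.

**Corollary 2.** *For regular routes with two headways, minimizing the expected travel time of a sequential plan is NP-hard. With a third headway, written in binary, it is NP-hard to approximate the minimum within a factor $2^{L^{1-\gamma}}$, for any fixed $\gamma\in(0,1)$. The latter holds even if all sequential plans have the same worst-case travel time.*

*Proof.* Use the instances of Theorem 2(b), where the arrival time is an increasing affine function of $x_R$. By Lemma 5, the least value of $E[x_R]$ is $mSN$ for a satisfiable formula, and at least $mSN+S/2$ otherwise. This proves the first claim.

For the second, build the instance with $\gamma/2$ in place of $\gamma$, and take $T\ge D+2$. Append a route with running time 1 and headway $\Lambda=T\,2^{\lceil L^{1-\gamma/2}\rceil}$, with one departure at $D+1$. All possible arrival times at its first stop have the parity of $D$, so there is no tie.

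A traveller who was on time now arrives at $D+2$, and any other traveller arrives at $D+2+\Lambda$. The least expected travel time is at most $3T$ for a satisfiable formula, and at least $\Lambda/2$ otherwise. For large $L$, the ratio exceeds $2^{(L+1)^{1-\gamma}}$.

Every plan is late when $Z$ takes its largest value, so all plans have the same worst case. □

In particular, sequential planning is hard under the objective of Botea et al., which minimizes the worst-case travel time and breaks ties by the expectation.

### 7.3 Dependence on the Number of Legs

We first show that $L$ cannot be removed from the exponent of $n$, unless FPT = W[1].

**Theorem 3.** *Fix $\eta_0\in(0,1/2)$. In corridors with any number of routes between consecutive stops, distinguishing $\mathrm{SEQ}\ge1-\eta_0$ from $\mathrm{SEQ}\le\eta_0$ is W[1]-hard with parameter $L$.*

*Proof.* Consider a constraint $\varphi(a_u)\le\psi(a_v)$, where $u<v$ and both functions take values in $\{0,\dots,B-2\}$. Such constraints are testable. Variable $u$ skips $\{0,\dots,\varphi(a_u)-1\}$, which sets the offset to $\varphi(a_u)$. Variable $v$ then skips $\{\psi(a_v)+1,\dots,B-2\}$, which leads to $B-1$ exactly when the constraint fails.

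We reduce from finding a clique of size $\kappa\ge2$ in a simple graph on $\{0,\dots,q-1\}$ with at least one edge. Take $\kappa$ variables ranging over the vertices. After them, take one variable for each pair of these variables, ranging over ordered pairs of adjacent vertices. Require each pair variable to agree with its two vertex variables. Each equality $a=a'$ is expressed by $a\le a'$ and $q-1-a\le q-1-a'$.

This gives $m=2\kappa(\kappa-1)$ testable constraints with $B=q+1$. They are satisfiable exactly when the clique exists. Apply Lemmas 2 and 5 with $\delta=1/m$, and with $S=O(m^4)$ large enough that $\eta\le\eta_0$. The size is polynomial, and $L$ depends only on $\kappa$. □

For the exact power of $L$, we use two published results.

- Under ETH, 3-SAT with $s$ clauses has no $2^{o(s)}$-time algorithm (Impagliazzo, Paturi, & Zane, 2001).
- For some constant $\delta>0$, a polynomial reduction maps such a formula to a 3-SAT formula with $m=s(\log s)^{O(1)}$ clauses. It preserves satisfiability. If the input is unsatisfiable, every assignment violates at least $\delta m$ clauses of the output (Dinur, 2007, building on Ben-Sasson & Sudan, 2008).

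Under ETH, this gap problem therefore has no algorithm with running time $2^{O(m^\beta)}$ for any $\beta<1$. After standard padding and a constant-factor decrease of $\delta$, we may assume that the formula has our normal form, that $1/\delta$ is an integer, and that $m$ is a power of two.

**Theorem 4.** *Assume ETH, and fix $\gamma\in(0,1/2)$. Let $\varepsilon$ be a constant in $(0,1)$, or let $\varepsilon=L^{-\theta}$ for a constant $\theta\in(0,1]$. No algorithm finds a sequential plan of reliability at least $\mathrm{SEQ}-\varepsilon$ in time $n^{O((L/\varepsilon)^{1/2-\gamma})}$, even in corridors with at most two routes between consecutive stops.*

*Proof.* From an instance of the gap problem, we build a corridor with $n=m^{O(1)}$ and $L/\varepsilon=O(m^2)$. Evaluating a plan of the stated quality will decide the instance. The total time would be $2^{O(m^{1-2\gamma}\log m)}$, contradicting ETH.

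*Case of constant $\varepsilon$.* Apply Lemmas 2 and 5 with a constant $S$ such that $1-2\eta>\varepsilon$. The returned plan has reliability above $\eta$ exactly when the formula is satisfiable. Moreover, $L=2mS(k+1+N)=O(m^2)$.

*Case $\varepsilon=L^{-\theta}$.* Keep $N=64m/\delta^2$, and take

$$R=\left\lceil 81\,\delta^{-3}m^{(1-\theta)/(1+\theta)}\right\rceil .$$

For large $m$ we have $R\le m$. Let $W$ be the power of two with $20m/\delta^2\le W<40m/\delta^2$. The program has three stages, with $B=4$.

The first stage is $\mathrm{Skip}(\emptyset)$, followed by $\mathrm{Toss}(Bm/2),\mathrm{Toss}(Bm/4),\dots,\mathrm{Toss}(B)$. Each Toss is a tie, so the resulting block $x_0$ is uniform on $\{0,\dots,m-1\}$.

The second stage consists of $R$ rounds, and ends in block $x_R=x_0+Z+F$.

The third stage shifts the block to $\tilde x=x_R-RN/2+W/2+1$, and executes $\mathrm{Toss}(2B),\mathrm{Toss}(4B),\dots,\mathrm{Toss}(WB)$. The traveller is on time if the final block is at most $W$.

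Before $\mathrm{Toss}(2^iB)$ in this stage, the block is a multiple of $2^{i-1}$. The instruction adds between 0 and $2^i$ blocks, with conditional mean $2^{i-1}$. So the final block is a multiple of $W$ in $[\tilde x,\tilde x+2W-2]$, with conditional mean $\tilde x+W-1$. For $\tilde x\le1$ it is at most $W$, and for $\tilde x>W$ it exceeds $W$. For $1\le\tilde x\le W$ it is $W$ or $2W$, and the mean determines the probabilities. Given $x_R=x$, the traveller is therefore late with probability

$$\lambda(x)=\min\left\{1,\ \max\left\{0,\ \frac12+\frac{x-RN/2}{W}\right\}\right\}.$$

Since $\lambda$ is nondecreasing and a contingent plan can ensure $F=0$, we have $\mathrm{CON}=1-E\lambda(x_0+Z)$. For a satisfiable formula, $\mathrm{SEQ}=\mathrm{CON}$.

Suppose now that every assignment violates at least $\delta m$ clauses, and fix a sequential plan. The variable $x_0+\mathrm{Bin}(rN)$ is uniform modulo $m$. By (3), each $x_r\bmod m$ with $r<R$ is within $2\sqrt{m/N}=\delta/4$ of uniform. Hence $E[F]\ge3\delta R/4$.

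Let $A$ be the event $|Z-RN/2|\le8m/\delta^2$. As $\mathrm{Var}(Z)=RN/4\le16m^2/\delta^2$, Chebyshev's inequality gives $\Pr(A)\ge1-\delta/4$. Since $F\le R$, it follows that $E[F\mathbf 1_A]\ge\delta R/2$.

On $A$, both $x_0+Z$ and $x_R$ lie within $10m/\delta^2\le W/2$ of $RN/2$, where $\lambda$ is linear. The plan's reliability thus falls short of CON by

$$E\big[\lambda(x_R)-\lambda(x_0+Z)\big]\ \ge\ \frac{E[F\mathbf 1_A]}{W}\ \ge\ \frac{\delta^3R}{80m}.$$

Finally, $Rm\le L=O(Rm)$. The choice of $R$ gives

$$\varepsilon\le(Rm)^{-\theta}<\frac{\delta^3R}{80m},\qquad L/\varepsilon=L^{1+\theta}=O(m^2).$$

The returned plan therefore has reliability at least $\mathrm{CON}-\varepsilon$ exactly when the formula is satisfiable. This can be checked in polynomial time by Proposition 1. □

## 8. Summary and Open Questions

In FIFO networks with independent delays, optimal contingent plans take polynomial time to compute. For sequential plans, it is NP-hard even to separate near-certain success from near-certain failure, and two regular headways suffice for this. FIFO does reduce the cost of an additive approximation to $n^{O(\sqrt{L/\varepsilon})}$, and under ETH the power in this exponent is optimal.

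These are worst-case results about long journeys, and they do not conflict with fast planning under a quota of five legs. They show that, as journeys get longer, restricting a planner to sequential plans can cost both reliability and tractability.

Two questions remain. Our corridors have departure gaps comparable to the noise but irregular service, while our regular timetables have headways much larger than the noise. We do not know whether Theorem 2 holds when both restrictions are imposed together. It would also be interesting to determine the logarithmic factors that separate the upper and lower bounds in the exponent.
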